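# THRESHOLDS AND SINGULAR EXPONENTS OF A QUADRATIC MATRIX EQUATION WITH SPECIAL COEFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonnegative matrices $A,T,C$, the equation $AX^2+(T-rI)X+C=0$ has a nonnegative solvent when $r$ is above a threshold, and none when $r>0$ is below it. Allowing matrices of any order, we show that every real algebraic number greater than 1 is the threshold of an equation with integer $A,T,C$ and irreducible $A+T+C$. Every positive algebraic number is the threshold of an equation with positive rational $A,T,C$. For arbitrary nonnegative data, the singular exponent of an entry of the minimal solvent is $1/2$ or $-k/2$ with $k\ge1$. With integer data, each of these exponents occurs with each algebraic threshold greater than 1. We deduce all asymptotic forms $c\,m^\kappa\theta^m$ of first passage probabilities in quasi-birth-and-death processes with rational data, and all asymptotic forms $c\,m^\kappa\gamma^m$, $\gamma>1$, of the number of words in an unambiguous context-free language.

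*2020 Mathematics Subject Classification.* 15A24, 15B48, 60J10, 05A16.

*Key words and phrases.* quadratic matrix equation, minimal nonnegative solvent, singular Fréchet derivative, algebraic number, growth rate.

## 1. Introduction

Let $A$, $T$ and $C$ be nonnegative $n\times n$ matrices and let $r>0$. The subject of this paper is the equation

$$Q_r(X)=AX^2+BX+C=0,\qquad B=T-rI. \tag{1.1}$$

The matrix $-B$ is a nonsingular $M$-matrix when $r>\rho(T)$, where $\rho$ is the spectral radius. Seo, Seo and Kim [10] applied Newton's method to (1.1), assuming that a positive solvent exists. For irreducible coefficients they showed that convergence is quadratic if the Fréchet derivative at the minimal solvent is nonsingular, and at least linear otherwise. We ask at which values of $r$ the minimal solvent can become singular or cease to exist, and how it can behave there.

With $t=1/r$, equation (1.1) becomes

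$$X=t(C+TX+AX^2). \tag{1.2}$$

It has a unique formal solution $F(t)=\sum_{m\ge1}W_mt^m$, and $W_m\ge0$. A nonnegative solvent exists exactly when $F(1/r)$ converges, and then $S(r)=F(1/r)$ is the elementwise minimal one.

**Definition 1.1.** The *threshold* of the entry $F_{ij}$ is the reciprocal of its radius of convergence. The *threshold $r_*$ of the equation* is the largest threshold of an entry.

**Definition 1.2.** Let $f$ be a power series with nonnegative coefficients and radius of convergence $t_*\in(0,\infty)$. We say that $f$ has *exponent* $\alpha$, and *type* $(1/t_*,\alpha)$, if for some $c>0$, as $t\uparrow t_*$, either

$$f(t)\sim c(t_*-t)^\alpha\ \text{ with }\alpha<0,\qquad\text{or}\qquad f(t_*)-f(t)\sim c(t_*-t)^\alpha\ \text{ with }0<\alpha<1 .$$

We write $\mathcal E=\{\frac12,-\frac12,-1,-\frac32,-2,\dots\}$.

If $A+T+C$ is stochastic, these matrices define a quasi-birth-and-death (QBD) process [8]. Then $(W_m)_{ij}$ is the probability that the process, started in phase $i$, first reaches the level below at time $m$ and in phase $j$. The type of $F_{ij}$ governs the decay of these probabilities.

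If $A=0$ and $C=I$, then $r_*=\rho(T)$. So the threshold is a quadratic analogue of the Perron root. Lind [9] proved that the spectral radii of primitive nonnegative integer matrices are exactly the Perron numbers. These are the real algebraic integers $\ge1$ that exceed the moduli of all their other conjugates.

The purpose of this paper is to solve the corresponding problem for (1.1), with the order $n$ unrestricted. Neither of Lind's two conditions survives: for integer $A,T,C$, every real algebraic number greater than 1 is a threshold, and the Fréchet derivative is singular there (Theorem 5.1). We also determine all types that occur for integer or rational data (Theorem 5.2).

For general positive polynomial systems, Banderier and Drmota [1] proved that the exponents are dyadic numbers of a special form. They also began the study of the possible thresholds and obtained partial results. To our knowledge, the set of thresholds had not been determined, either for such systems or for (1.1). Corollary 5.4 shows that, for thresholds greater than 1, algebraicity and their condition on the exponent are the only restrictions for unambiguous context-free languages.

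The restriction of the exponents to $\mathcal E$ in Section 3 combines two known ingredients. They are a structural lemma of Etessami, Wojtczak and Yannakakis [5] and the Drmota–Lalley–Woods argument [6, Section VII.6]. The main new step is Theorem 4.4. Its use of lattice points in a cone follows Lind [9], and the role of a number without other positive conjugates goes back to Handelman [7]. The additional difficulty here is that a value and a derivative must be prescribed together.

## 2. Passages and the Threshold

Consider the graph on the *phases* $1,\dots,n$ that has an *up*, *level* or *down* edge from $i$ to $j$ whenever $A_{ij}$, $T_{ij}$ or $C_{ij}$ is positive. That entry is the weight of the edge, and the weight of a walk is the product of its edge weights. The *height* along a walk starts at 0 and changes by $+1$, $0$ or $-1$ on the three kinds of edges. Its final value is the *displacement*.

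A *passage* is a walk whose height first becomes $-1$ at its last edge. Every passage has exactly one of three forms:

- a down edge;
- a level edge followed by a passage;
- an up edge followed by two passages.

Hence $(W_m)_{ij}$ is the total weight of the passages of length $m$ from $i$ to $j$. The iterates of the right side of (1.2), started at $X=0$, increase to $F(t)$ and are bounded by every nonnegative solvent. This justifies the statement about $S(r)$ in Section 1.

**Theorem 2.1.** [6, Theorem IV.6, Sections VII.6–VII.7] *Let $f=\sum f_mt^m$ have nonnegative coefficients and radius of convergence $t_*\in(0,\infty)$.*

1) *(Pringsheim) The point $t_*$ is a singularity of $f$.*

2) *If $f$ is an entry of $F$ and $A,T,C$ are rational, then $f$ is algebraic over $\mathbb Q(t)$ and $t_*$ is an algebraic number.*

3) *If $f$ is algebraic, has exponent $\alpha$, and has no other singularity in $|t|\le t_*$, then $f_m\sim c\,m^{-\alpha-1}t_*^{-m}$ with $c>0$.*

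Conversely, suppose that an algebraic $f$ has exponent $\alpha$ and that $f_m\sim c\,m^\kappa t_*^{-m}$ with $c>0$. Then $\kappa=-\alpha-1$. Indeed, for large $p$ the derivative $f^{(p)}(t)$ has order $(t_*-t)^{\alpha-p}$ by the Puiseux expansion, and order $(t_*-t)^{-\kappa-p-1}$ by the coefficients.

Put $\phi(z)=zA+T+z^{-1}C$ for $z>0$. The next lemma is essentially known; compare [2, 3].

**Lemma 2.2.** 1) *We have $r_*\le\rho(\phi(z))$ for all $z>0$.*

2) *Suppose that $A+T+C$ is irreducible, that some closed walk has negative displacement, and that $\rho(\phi(z))$ attains its minimum at $z_0$. Then $r_*=\rho(\phi(z_0))>\rho(T)$, the solvent $S(r_*)$ exists, and the Fréchet derivative of $Q_{r_*}$ at $S(r_*)$ is singular.*

*Proof.* Suppose that $\phi(z)h\le rh$ for a vector $h>0$. The right side of (1.2) then preserves the set of $X\ge0$ with $Xh\le zh$, so $S(r)$ exists. Such an $h$ exists if $r>\rho(\phi(z))$, and also if $r=\rho(\phi(z))$ and $\phi(z)$ is irreducible. This proves 1) and the existence of $S(\rho(\phi(z_0)))$ in 2).

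Under the assumptions of 2), let $S=S(r)$ exist. Take a closed walk of displacement $-k<0$ and restart it where its minimum height is first attained. It becomes a succession of $k$ passages, so $S^k$ has a positive diagonal entry and $s=\rho(S)>0$. If $Sx=sx$ with $0\ne x\ge0$, then $Q_r(S)x=0$ gives $\phi(s)x=rx$. By irreducibility, $r=\rho(\phi(s))\ge\rho(\phi(z_0))$. Thus $r_*=\rho(\phi(z_0))$, which exceeds $\rho(T)$ by irreducibility.

If the derivative were nonsingular, the implicit function theorem would continue $F$ analytically through $1/r_*$. This contradicts Theorem 2.1 1). □

## 3. Exponents of the Minimal Solvent

Write (1.2) as scalar equations in unknowns $x_{ij}$. Delete each unknown with $F_{ij}=0$, together with all terms containing it. Draw an arrow from $x$ to $y$ if $y$ occurs in the equation for $x$. We say that $x$ *depends on* $y$ if there is a directed path, possibly empty, from $x$ to $y$.

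A *component* is a strongly connected component of this graph. It is *nonlinear* if one of its equations contains a product of two of its unknowns, and *linear* otherwise. An unknown is *below* a component if the component depends on it but does not contain it.

A passage that starts inside one of the smaller passages in the decomposition of Section 2 also ends inside it. Hence $x_{ij}$ depends on $x_{kl}$ exactly when some passage from $i$ to $j$ contains a passage from $k$ to $l$ as a consecutive part. That part can be replaced by any other passage from $k$ to $l$. So, for some $c>0$ and $p\ge0$,

$$F_{ij}\ge c\,t^pF_{kl}\quad\text{coefficientwise}. \tag{3.1}$$

If $x_{ij}$ lies in a nonlinear component, then some passage from $i$ to $j$ contains two disjoint passages from $i$ to $j$, the first of which starts at positive height. So, for some $c>0$ and $p\ge1$,

$$F_{ij}\ge c\,t^pF_{ij}^2\quad\text{coefficientwise}. \tag{3.2}$$

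The following lemma was proved for stochastic data in [5] and used in [11]. It concerns only the zero pattern. We include a proof.

**Lemma 3.1.** *No nonlinear component depends on another nonlinear component.*

*Proof.* Let $x_{ij}$ and $x_{kl}$ lie in nonlinear components, and let $x_{ij}$ depend on $x_{kl}$. The part between two disjoint passages from $i$ to $j$ is a walk from $j$ to $i$. Thus $i,j,k,l$ are mutually accessible, and there is a closed walk $Z$ at $l$ that contains a passage from $i$ to $j$. Let $e$ be its displacement.

Some passage from $k$ to $l$ has the form $U\pi V$, where $\pi$ is a passage from $k$ to $l$ and $U$ has displacement $h\ge1$. Here $U$ is a closed walk at $k$ with nonnegative heights. Also $V$ is a closed walk at $l$ whose height first reaches $-h$ at its end. For large $N$, the walk $U^N\pi Z^hV^{N+e}$ is therefore a passage from $k$ to $l$. Hence $x_{kl}$ depends on $x_{ij}$, and the components coincide. □

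The equations of a linear component have the form $x=b+Lx$. The entries of $b$ and $L$ are polynomials in $t$ and the unknowns below it, and $\det(I-L)=1$ at $t=0$. By Cramer's rule, $x$ is a rational function of $t$ and those unknowns.

**Lemma 3.2.** *The series of a nonlinear component have a common finite radius of convergence $t_*$. Near $t_*$ they are analytic functions of $\zeta=\sqrt{t_*-t}$, and they have exponent $1/2$.*

*Proof.* Let $x(t)$ be the vector of these series. By (3.1) they have a common radius $t_*$. By (3.2), each is at most $1/(ct^p)$ on $(0,t_*)$, for suitable $c$ and $p\ge 1$. Thus $t_*<\infty$ and $x_*=x(t_*)$ is finite.

By Lemma 3.1 the series below the component are rational. By (3.1) they are bounded on $(0,t_*)$, so their radii exceed $t_*$. Therefore the equations of the component read $x=\Phi(t,x)$, with $\Phi$ analytic near $(t_*,x_*)$.

For $0<t<t_*$ we have $x'=\Phi_t+\Phi_xx'$, with $x'>0$ and $\Phi_t>0$. So $J=\Phi_x(t_*,x_*)$ satisfies $\rho(J)\le1$. Equality holds by the implicit function theorem and Theorem 2.1 1). The matrix $J$ is irreducible. Let $q,v>0$ be its left and right Perron vectors, with $q^Tv=1$.

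Consider the system

$$x=\Phi(t,x),\qquad q^T(x_*-x)=s$$

in the unknowns $(x,t)$. Its Jacobian at $(x_*,t_*)$ is nonsingular, since $q^T\Phi_t>0$ and $\ker(I-J)$ is spanned by $v$. So $(x,t)$ is analytic in $s$ near 0. Differentiation at $s=0$ gives

$$\dot x=-v,\qquad \dot t=0,\qquad \ddot t=-\frac{q^T\Phi_{xx}(v,v)}{q^T\Phi_t}<0 .$$

The last inequality holds because the component is nonlinear. For $t<t_*$ close to $t_*$, the point $(x(t),t)$ lies on this curve with $s>0$. Hence $s$ is analytic in $\zeta$, and $x=x_*-c\zeta v+O(\zeta^2)$ with $c>0$. □

**Theorem 3.3.** *For any nonnegative real $A,T,C$, every entry of $F$ with positive threshold $\gamma$ has an exponent in $\mathcal E$. If $A,T,C$ are integer matrices, then $\gamma\ge1$, and the exponent is a negative integer when $\gamma=1$.*

*Proof.* Let $f$ be the entry, and put $t_*=1/\gamma$ and $\zeta=\sqrt{t_*-t}$. Every series on which $f$ depends has radius at least $t_*$. By induction over the components, using Lemma 3.2 and Cramer's rule, all of them are meromorphic in $\zeta$ at 0. If $f$ has a pole of order $k$ in $\zeta$, its exponent is $-k/2$.

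Suppose instead that $f$ is bounded on $(0,t_*)$. By (3.1), so are all the series on which it depends. Among their components of radius exactly $t_*$, choose one with no such component below it. If it were linear, its series would be meromorphic in $t$ at $t_*$ and bounded, hence analytic there. This contradicts Theorem 2.1 1). So it is nonlinear, and its series have unbounded derivatives. By (3.1), $f'$ is unbounded. The coefficient of $\zeta$ in $f$ is therefore nonzero, and the exponent is $1/2$.

For integer data, $f$ has infinitely many nonzero integer coefficients, so $\gamma\ge1$. The series of a nonlinear component converge at their finite radius, so that radius is less than 1. If $\gamma=1$, then $f$ depends only on linear components and is rational. □

## 4. Positivity of Powers of an Algebraic Number

Fix a real algebraic number $\gamma>0$. Let $K=\mathbb Q(\gamma)\subset\mathbb R$ have degree $d$ and ring of integers $\mathcal O$. The letter $\tau$ ranges over the $d-1$ embeddings $K\to\mathbb C$ other than the inclusion. If $d=1$, all conditions involving $\tau$ are empty.

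**Lemma 4.1.** *There is $\beta\in\mathcal O$ with the following properties.*

1) *$\beta>1$, $\beta/\gamma\in\mathcal O$ and $K=\mathbb Q(\beta)$.*

2) *$|\tau\beta|<\beta$ and $\operatorname{Re}\tau\beta<0$ for all $\tau$.*

3) *The minimal polynomial of $\beta$ is $y^d-a_1y^{d-1}-\dots-a_d$, where the $a_k$ are positive multiples of $4$.*

*Proof.* Choose a positive multiple $q$ of 4 with $q/\gamma\in\mathcal O$. The group $q\mathcal O$ is a full lattice in $K\otimes\mathbb R$. So there is $\Delta>0$ such that, for every real $b$, some $\beta\in q\mathcal O$ satisfies

$$|\beta-b|\le\Delta,\qquad |\tau\beta+\Delta+1|\le\Delta\quad\text{for all }\tau .$$

The numbers $\tau\beta$ lie in a fixed compact subset of the open left half-plane. For large $b$ we get 2). Since $\tau\beta\ne\beta$ for all $\tau$, we also get 1).

The real polynomial $\prod_\tau(y-\tau\beta)=\sum_{k=0}^{d-1}h_ky^{d-1-k}$ has positive coefficients, bounded above and away from zero independently of $b$. Put $h_d=0$. Then $a_k=\beta h_{k-1}-h_k$ is positive for large $b$. It is divisible by 4 because $\beta\in4\mathcal O$. □

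Fix such a $\beta$, and put

$$u=1/\beta,\qquad H(y)=\sum_{k=1}^da_ky^k,\qquad\text{so that}\qquad H(u)=1. \tag{4.1}$$

To record a value and a derivative together, we work in $K[\varepsilon]$ with $\varepsilon^2=0$. Put $\mathbf u=u(1+\varepsilon)$. For a rational Laurent polynomial $G$,

$$G(\mathbf u)=G(u)+uG'(u)\,\varepsilon. \tag{4.2}$$

This vanishes exactly when the square of the minimal polynomial of $u$ divides $G$. Hence any $2d$ consecutive powers of $\mathbf u$ form a $\mathbb Q$-basis of $K[\varepsilon]$.

The element $\mathbf u^{-1}=\beta(1-\varepsilon)$ is a root of a monic integer polynomial of degree $2d$. So $\mathcal L=\mathbb Z[\mathbf u^{-1}]$ is the lattice with basis $1,\mathbf u^{-1},\dots,\mathbf u^{-(2d-1)}$. It has finite index $g$ in $\mathcal O[\varepsilon]$, and thus

$$g\,\mathcal O[\varepsilon]\subset\mathcal L. \tag{4.3}$$

Let $\mathcal V=K[\varepsilon]\otimes\mathbb R$. An element $x+x'\varepsilon$ of $K[\varepsilon]$ has the *principal coordinates* $x,x'$ and the *conjugate coordinates* $\tau x,\tau x'$. These coordinates extend linearly to $\mathcal V$.

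**Lemma 4.2.** *Every point of $\mathcal V$ with $x>0$ is interior to the convex cone generated by finitely many of the powers $\mathbf u^j$, $j\in\mathbb Z$.*

*Proof.* A real linear functional on $\mathcal V$ takes at $\mathbf u^j=u^j(1+j\varepsilon)$ a value

$$\lambda_j=(a+bj)u^j+\sum_\tau(a_\tau+b_\tau j)(\tau u)^j,$$

with $a,b$ real. Suppose that all $\lambda_j\ge0$. The rational function $\sum_{j\ge0}\lambda_jy^j$ has a pole at $\tau\beta$ unless $a_\tau=b_\tau=0$. By Lemma 4.1 2) and Pringsheim's theorem, such a pole would force a positive pole smaller than $\beta$. There is none, so all $a_\tau$ and $b_\tau$ vanish. Then $a+bj\ge0$ for every $j\in\mathbb Z$, so $b=0$ and $a\ge0$.

By duality, the cone generated by all the $\mathbf u^j$ has closure $\{x\ge0\}$. A convex set in $\mathcal V$ has the same interior as its closure. So a point with $x>0$ is interior to a simplex whose vertices lie in the cone, and each vertex involves only finitely many powers. □

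**Lemma 4.3.** *There are an integer $J$ and numbers $R,\eta>0$ with the following property. Suppose that $\mathbf x=x+x'\varepsilon\in\mathcal L$ satisfies $x\ge R$ and $|x'|\le x$, and that its conjugate coordinates have modulus at most $\eta x$. Then $\mathbf x=\sum_{|j|\le J}n_j\mathbf u^j$ with nonnegative integers $n_j$.*

*Proof.* Consider the compact segment of points with $x=1$, $|x'|\le1$ and zero conjugate coordinates. By Lemma 4.2 there is $J\ge2d-1$ such that the cone generated by the $\mathbf u^j$, $|j|\le J$, contains a neighbourhood of this segment.

These powers generate a lattice $\mathcal L_J\supset\mathcal L$. Only finitely many points of $\mathcal L_J$ have the form $\sum s_j\mathbf u^j$ with $0\le s_j<1$. Choose an integer $M\ge0$ such that each of them is an integer combination of these powers with all coefficients at least $-M$.

If $\eta$ is small and $R$ is large, then $x^{-1}\big(\mathbf x-M\sum_{|j|\le J}\mathbf u^j\big)$ lies in the above neighbourhood. So $\mathbf x=\sum x_j\mathbf u^j$ with real $x_j\ge M$. The remainder $\mathbf x-\sum\lfloor x_j\rfloor\mathbf u^j$ is one of the finitely many points just considered. Adding its integer representation proves the lemma. □

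**Theorem 4.4.** *Let $\gamma>1$. There are integers $p\ge1$ and $\ell\ge2$, and a nonzero polynomial $G$ with nonnegative integer coefficients and $G(0)=0$, such that*

$$\frac{\nu_0}{y}+G(y),\qquad\text{where }\ \nu_0=p\gamma^{-\ell}+g\gamma^{-\ell-1},$$

*has value $1$ and derivative $0$ at $y=u$.*

*Proof.* We let $\ell\to\infty$; implied constants do not depend on $\ell$. Put $\mu=g\beta\gamma^{-\ell}$, which tends to 0. As $p$ runs through the positive multiples of $g$, the number $\beta\nu_0$ runs through an arithmetic progression with difference $\mu$ and first term less than $2\mu$. Choose such a $p$ with

$$a:=1-\beta\nu_0\in[\mu,2\mu).$$

Then $p=O(\gamma^\ell)$. Put $N=\lfloor1/a\rfloor$, which has exact order $\gamma^\ell$, and define

$$\mathbf x=\mathbf u^{-N}\big(1-\nu_0\mathbf u^{-1}\big)=\beta^N\big(a+(1-a-Na)\varepsilon\big).$$

We check the hypotheses of Lemma 4.3.

First, $1-a<Na\le1$, so $|x'|\le x$. Also $x=\beta^Na>\beta^N/(N+1)\to\infty$.

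Second, $|\tau a|\le e^{O(\ell)}=N^{O(1)}$. The conjugate coordinates of $\mathbf x$ therefore have modulus at most $N^{O(1)}|\tau\beta|^N$. This is $o(x)$ by Lemma 4.1 2).

Third, both $\mathbf u^{-1}$ and $\mathbf u^{-1}/\gamma$ lie in $\mathcal O[\varepsilon]$, and $g$ divides $p$. For $N\ge\ell$ it follows that $\nu_0\mathbf u^{-N-1}\in g\,\mathcal O[\varepsilon]$. By (4.3), $\mathbf x\in\mathcal L$.

Thus, for large $\ell$, we have $N>J$ and $\mathbf x=\sum_{|j|\le J}n_j\mathbf u^j$ with nonnegative integers $n_j$. Put $G(y)=\sum n_jy^{N+j}$. Then $\nu_0\mathbf u^{-1}+G(\mathbf u)=1$, which is the assertion by (4.2). □

## 5. Equations with a Prescribed Threshold

Let $P(t,z)$ be a finite sum of terms $c\,t^\ell z^k$, with integers $c,\ell\ge1$ and $|k|\le\ell$. The *flower* of $P$ is the following graph with a base phase $o$. Each term contributes a *petal*, which is a cycle of length $\ell$ through $o$ and $\ell-1$ new phases. Its first $\ell-|k|$ edges are level edges. The remaining $|k|$ edges go up if $k>0$ and down if $k<0$. The first edge has weight $c$, and the others have weight 1.

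The resulting $A,T,C$ are integer matrices, and $A+T+C$ is irreducible. Since every cycle passes through $o$, we have $\det(I-t\phi(z))=1-P(t,z)$. Hence

$$1/\rho(\phi(z))\ \text{ is the unique positive root $t$ of }\ P(t,z)=1. \tag{5.1}$$

**Theorem 5.1.** *Let $\gamma$ be a real algebraic number.*

1) *If $\gamma>1$, there are nonnegative integer matrices $A,T,C$ with $A+T+C$ irreducible and $r_*=\gamma$.*

2) *If $\gamma>0$, there are elementwise positive rational matrices $A,T,C$ with $r_*=\gamma$.*

*In both cases, at $r=\gamma$ the matrix $-B$ is a nonsingular $M$-matrix, the minimal nonnegative solvent exists, and the Fréchet derivative at this solvent is singular.*

*Proof.* 1) Take $p,\ell,G$ from Theorem 4.4. Put $\nu(t)=pt^\ell+gt^{\ell+1}$, $t_0=1/\gamma$ and $z_0=\gamma u$. Form the flower of

$$P(t,z)=\frac{\nu(t)}{tz}+G(tz). \tag{5.2}$$

The function $\nu_0/y+G(y)$ is convex for $y>0$, so its minimum is the value 1 at $y=u$. Thus $P(t_0,z)\ge1$, with equality at $z_0$. By (5.1), $\rho(\phi(z))$ has minimum $\gamma$ at $z_0$. Lemma 2.2 gives all the assertions.

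2) Let $\delta>0$ be small and rational. By Lemma 4.2, the element $\gamma-\delta\sum_{j=0}^{2d-1}\mathbf u^j$ is a nonnegative combination of finitely many powers of $\mathbf u$. All these elements lie in the rational vector space $K[\varepsilon]$, so the coefficients can be taken rational. We obtain a Laurent polynomial $P$ with nonnegative rational coefficients and $P(\mathbf u)=\gamma$. Its coefficients of $z^0,\dots,z^{2d-1}$ are positive.

Choose $L$ so that all exponents of $P$ lie in $[-L,L]$. For $j\in\mathbb Z$, let $p_j$ be the rational polynomial of degree less than $2d$ with $p_j(\mathbf u)=\mathbf u^j$. For $0\le i<L$ put

$$P_i(z)=P(z)+\delta'\sum_{j=-L-i}^{2L-1-i}\big(z^j-p_j(z)\big).$$

For small rational $\delta'>0$, the coefficients of $P_i$ are positive throughout the displayed range, and zero outside it. Moreover $P_i(u)=\gamma$ and $P_i'(u)=0$. Since $P_i$ is convex in $\log z$, we have $P_i(z)\ge\gamma$ for all $z>0$.

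For $0\le i,j<L$, let $C_{ij}$, $T_{ij}$ and $A_{ij}$ be the coefficients of $z^{j-i-L}$, $z^{j-i}$ and $z^{j-i+L}$ in $P_i$. These matrices are positive. For $h=(1,z,\dots,z^{L-1})^T$,

$$\big(\phi(z^L)h\big)_i=P_i(z)h_i\ge\gamma h_i,$$

with equality at $z=u$. So the minimum of $\rho(\phi(\cdot))$ is $\gamma$, and Lemma 2.2 applies. □

The equations in 2), at $r=\gamma$, satisfy Assumption 3.4 of [10] and fall into the singular case studied there. We can now list all types.

**Theorem 5.2.** *Let the order $n$ be arbitrary.*

1) *The types of entries of $F$ for nonnegative integer $A,T,C$ are exactly the pairs $(\gamma,\alpha)$ with $\gamma>1$ real algebraic and $\alpha\in\mathcal E$, together with the pairs $(1,-k)$, $k\ge1$.*

2) *The types for nonnegative rational $A,T,C$ are exactly the pairs $(\gamma,\alpha)$ with $\gamma>0$ real algebraic and $\alpha\in\mathcal E$.*

*Each listed type is attained by an equation with $r_*=\gamma$ and an entry for which*

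$$(W_m)_{ij}\sim c\,m^{-\alpha-1}\gamma^m,\qquad c>0. \tag{5.3}$$

*Proof.* No other types occur, by Theorems 2.1 and 3.3. For $(1,-k)$, take $A=0$, $C=I$, and let $T$ be the $k\times k$ Jordan block with eigenvalue 1. Then $F_{1k}=t^k/(1-t)^k$.

Let $\gamma>1$ and use the flower of (5.2). Every down edge ends at $o$. A passage from $o$ is therefore either a descending petal, or an ascending petal of displacement $k$ followed by $k+1$ passages from $o$ to $o$. So $Y=tF_{oo}$ satisfies

$$Y=\nu(t)+YG(Y).$$

Thus $Y=\Psi(\nu(t))$, where $\Psi$ is the power series inverse of $y-yG(y)$ and has nonnegative coefficients. For $v\ge0$, monotone iteration shows that $\Psi(v)$ converges exactly when $y-yG(y)=v$ has a nonnegative root, and that it then equals the least such root.

The polynomial $y-yG(y)$ has negative second derivative for $y>0$. By Theorem 4.4, its maximum there is $\nu_0=\nu(t_0)$, attained at $u$. It follows that $Y$ has radius $t_0$ and that

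$$u-Y(t)\sim c\sqrt{t_0-t}\qquad(t\uparrow t_0). \tag{5.4}$$

If $|t|\le t_0$ and $t\ne t_0$, then $|\nu(t)|=|t|^\ell|p+gt|<\nu_0$. Hence

$$Y\text{ is analytic at }t\text{ and }|Y(t)|<u\qquad(|t|\le t_0,\ t\ne t_0). \tag{5.5}$$

So $F_{oo}$ has type $(\gamma,\frac12)$, and Theorem 2.1 3) gives (5.3).

For $k\ge1$, add $k$ copies of the flower of $H(tz)$, with base phases $o_1,\dots,o_k$. Join them by level edges $o_1\to\dots\to o_k\to o$ of weight 1. A passage from $o_1$ climbs through these flowers to some height $x$ and then makes $x+1$ passages from $o$ to $o$. Summation over $x$ gives

$$F_{o_1o}=\frac{t^kF_{oo}}{(1-H(Y))^k}.$$

By (4.1), (5.4) and (5.5), this entry has type $(\gamma,-k/2)$ and no other singularity in $|t|\le t_0$. So (5.3) holds. The matrix $\phi(z_0)$ is block triangular, and by (5.1) each diagonal block has spectral radius $\gamma$. Thus

$$\rho(\phi(z_0))=\gamma, \tag{5.6}$$

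and $r_*=\gamma$ by Lemma 2.2 1). This proves 1).

For 2), choose an integer $N$ with $N\gamma>1$, realize $(N\gamma,\alpha)$ as above, and divide the three matrices by $N$. This replaces $W_m$ by $N^{-m}W_m$. □

**Corollary 5.3.** *Let $\theta>0$ and $\kappa\in\mathbb R$. There is a QBD process with finitely many phases and rational transition probabilities such that $(W_m)_{ij}\sim c\,m^\kappa\theta^m$ for some $i,j$ and $c>0$ if and only if one of the following holds:*

1) *$\theta<1$ is algebraic and $-\kappa-1\in\mathcal E$;*

2) *$\theta=1$ and $\kappa=-3/2$.*

*Proof.* Necessity follows from Theorem 5.2, the remark after Theorem 2.1, and $\sum_m(W_m)_{ij}\le1$. Case 2) is attained by $n=1$, $A=C=1/4$, $T=1/2$.

In case 1), take the rational matrices constructed in Theorem 5.2 for the type $(\theta,-\kappa-1)$. By (5.6) and scaling, $\rho(\phi(z_0))=\theta<1$. Choose a rational $z>0$ with $\rho(\phi(z))<1$. Let $D$ be the diagonal matrix formed from the positive rational vector $(I-\phi(z))^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones.

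The matrices $zD^{-1}AD$, $D^{-1}TD$ and $z^{-1}D^{-1}CD$ have a substochastic sum. For them, $W_m$ becomes $z^{-1}D^{-1}W_mD$. Send the missing probability by level edges to a new phase whose only edge is a down loop of weight 1. This does not change the entries between the old phases. □

For the next corollary we use two published results. The counting series of an unambiguous context-free language is algebraic over $\mathbb Q(t)$ [4]. If the language is infinite, the series has an exponent in

$$\mathcal E'=\{2^{-k}:k\ge1\}\cup\{-j2^{-k}:j\ge1,\ k\ge0\},$$

by the theorem of Banderier and Drmota [1]. Alphabets are finite but otherwise unrestricted.

**Corollary 5.4.** *Let $\gamma>1$ and $\kappa\in\mathbb R$. There is an unambiguous context-free language whose number of words of length $m$ is asymptotic to $c\,m^\kappa\gamma^m$ for some $c>0$ if and only if $\gamma$ is algebraic and $-\kappa-1\in\mathcal E'$. If $\gamma$ is algebraic and $-\kappa-1\in\mathcal E$, a deterministic one-counter language suffices.*

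*Proof.* Necessity follows from the two results just quoted and the remark after Theorem 2.1.

For integer data, regard an edge of weight $w$ as $w$ parallel edges, each with its own letter. The passages from $i$ to $j$ then form a deterministic one-counter language with counting series $F_{ij}$. So Theorem 5.2 gives the last assertion. This language is a prefix code, that is, no word is a proper prefix of another.

For the remaining exponents, let $b(y)$ be the series solving $b=y(1+b)^2$, and put

$$\psi(y)=y\,b(y)=\tfrac12\big(1-2y-\sqrt{1-4y}\big),\qquad y_1=\tfrac14H(Y),\qquad y_{k+1}=\psi(y_k).$$

The polynomial $H/4$ has nonnegative integer coefficients by Lemma 4.1. Also $\psi(\frac14)=\frac14$. By (4.1), (5.4), (5.5) and induction,

$$\tfrac14-y_k(t)\sim c_k(t_0-t)^{2^{-k}},\qquad c_k>0,$$

and $y_k$ is analytic with $|y_k|<\frac14$ at all other points of $|t|\le t_0$. The series $y_k$ and $(1-4y_k)^{-j}$, for $j,k\ge1$, thus realize every exponent in $\mathcal E'$. Theorem 2.1 3) gives their asymptotics.

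It remains to see that these series count unambiguous context-free languages. Unambiguous context-free prefix codes are closed under concatenation and under union over disjoint alphabets. So $Y$ and $y_1$ count such codes. Suppose that $y_k$ counts one, and take copies $L_1,\dots,L_4$ of it over disjoint alphabets. The rule

$$Z\to L_1\mid L_2Z\mid L_3Z\mid L_4ZZ$$

defines such a code with series $b(y_k)$. Hence $y_{k+1}$ counts one too. Finally, $(L_1\cup\dots\cup L_4)^*$ has series $(1-4y_k)^{-1}$, and we concatenate $j$ copies of it over disjoint alphabets. □

In particular, the exponential growth rates of infinite unambiguous context-free languages are exactly the real algebraic numbers $\gamma\ge1$.

## 6. Examples

The matrices produced by Theorem 4.4 are very large, and we do not determine the least order needed for a given threshold. The following small examples show separately that each of Lind's two conditions can fail.

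**Example 6.1.** The flower of

$$P(t,z)=tz^{-1}+64\,t^{10}z^8$$

has $n=10$ phases. At $(t,z)=(2/3,3/4)$ the two terms equal $8/9$ and $1/9$. So $P=1$ and $zP_z=-8/9+8/9=0$ there. By convexity, (5.1) and Lemma 2.2, the threshold is $r_*=3/2$. This is not an algebraic integer.

**Example 6.2.** Let

$$A=\begin{bmatrix}5&0&0\\18&5&0\\0&18&5\end{bmatrix},\qquad T=\begin{bmatrix}0&0&18\\3&0&0\\0&3&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&3\\0&0&0\\0&0&0\end{bmatrix}.$$

The positive vector $(1,z,z^2)^T$ is an eigenvector of $\phi(z^3)$ with eigenvalue $3z^{-1}+18z^2+5z^3$. This convex function has its minimum at $z=\sqrt2-1$. By Lemma 2.2,

$$r_*=22-8\sqrt2\approx10.686 .$$

This algebraic integer is smaller than its conjugate $22+8\sqrt2\approx33.314$, so it is not the spectral radius of any integer matrix.

## References

[1] C. Banderier and M. Drmota, *Formulae and asymptotics for coefficients of algebraic functions*, Combinatorics, Probability and Computing, **24** (2015), 1–53.

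[2] N. G. Bean, L. Bright, G. Latouche, C. E. M. Pearce, P. K. Pollett and P. G. Taylor, *The quasi-stationary behavior of quasi-birth-and-death processes*, Annals of Applied Probability, **7** (1997), 134–155.

[3] G. J. Butler, C. R. Johnson and H. Wolkowicz, *Nonnegative solutions of a quadratic matrix equation arising from comparison theorems in ordinary differential equations*, SIAM Journal on Algebraic and Discrete Methods, **6** (1985), 47–53.

[4] N. Chomsky and M. P. Schützenberger, *The algebraic theory of context-free languages*, in Computer Programming and Formal Systems, North-Holland, 1963, 118–161.

[5] K. Etessami, D. Wojtczak and M. Yannakakis, *Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems*, Performance Evaluation, **67** (2010), 837–857.

[6] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*, Cambridge University Press, 2009.

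[7] D. Handelman, *Spectral radii of primitive integral companion matrices and log concave polynomials*, Contemporary Mathematics, **135** (1992), 231–237.

[8] G. Latouche and V. Ramaswami, *Introduction to Matrix Analytic Methods in Stochastic Modeling*, ASA-SIAM, 1999.

[9] D. A. Lind, *The entropies of topological Markov shifts and a related class of algebraic integers*, Ergodic Theory and Dynamical Systems, **4** (1984), 283–300.

[10] S.-H. Seo, J.-H. Seo and H.-M. Kim, *Newton's method for solving a quadratic matrix equation with special coefficient matrices*, Honam Mathematical Journal, **35** (2013), 417–433.

[11] A. Stewart, K. Etessami and M. Yannakakis, *Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata*, Journal of the ACM, **62(4)** (2015).
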